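# Lifting the curse of system size: the optimal cost of re-weighted sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of conventional re-weighted sampling grows exponentially with the size $f$ of the system. We show that, away from phase transitions, this is a defect of the estimator and not of the data. Suppose that the free energy is analytic and of order $f$ in a known complex domain containing the re-weighting path, and that independent samples of the difference Hamiltonian are drawn at a fixed finite set of states. We prove that the least number $n$ of samples that gives the free energy difference to within $\varepsilon f$, for all such systems, satisfies $\ln n\sim k\ln(f/k)$ as $k$ and $f/k$ tend to infinity. Here $k=\ln(1/\varepsilon)/\Gamma$, and $\Gamma$ is determined by the Green's function of the domain. The same law holds for averages that are bounded and analytic in the domain. The cost is therefore polynomial at fixed accuracy per degree of freedom, and $\exp[(1+o(1))(\ln f)^2/\Gamma]$ for the total free energy. If analyticity is replaced by log-convex bounds on the cumulants, the exponential cost returns, at some fixed accuracy, exactly when the bounds fail to be quasi-analytic. We apply the results to Suzuki–Chin path integration of harmonic systems and of weakly coupled anharmonic solids.

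## 1. Introduction

A simulation produces samples from one distribution, while the quantity of interest is often defined by another. If the sampled density is $p_0$ and the target is proportional to $p_0e^{-h}$, the usual estimates of the target average of an observable $a$, and of the free energy difference, are

$$
\frac{\sum_{i=1}^n a_ie^{-h_i}}{\sum_{i=1}^n e^{-h_i}}\qquad\text{and}\qquad-\ln\Big(\frac1n\sum_{i=1}^ne^{-h_i}\Big).\tag{1}
$$

These formulae underlie free energy perturbation [1], histogram re-weighting [2] and the analysis of non-equilibrium work [3]. They have well-known extensions to several sampled states [4,5].

Ceriotti, Brain, Riordan and Manolopoulos [6] showed that, for Gaussian statistics, the variance of the re-weighted average carries a factor $e^{\sigma^2(h)}$. The difference Hamiltonian $h$ is extensive, so this factor is exponential in the size of the system. They concluded that high order path integration by re-weighting must fail for large systems. Chatterjee and Diaconis [7] later proved in considerable generality that importance sampling needs a sample size of about the exponential of the relative entropy. Block and Shetty [8] have characterized the cost of estimating a partition function when only the tails of the weights are constrained. Polynomial cost is available if one simulates many intermediate states [9], but that is the work which re-weighting is meant to avoid.

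These results leave a basic question open. A large physical system is far from an arbitrary distribution, since all the cumulants of $h$ are extensive. Is the exponential cost then a property of the samples, or only of the formulae (1)? And what does the best estimator cost?

There are reasons to suspect the formulae. Cumulant expansions of re-weighted averages have long been used in chemistry and lattice field theory [1,10–12]. Barvinok's interpolation method [13] approximates a zero-free partition function in quasi-polynomial time from exactly computed Taylor coefficients. The optimality of conformal maps for summing truncated series [14], and the extrapolation of analytic functions from perturbed values [15], have also been studied. Our estimator combines these ideas. What is new, to our knowledge, is the determination of the sample complexity, including a lower bound with the same leading constant for every estimator that uses the same data. The lower bound uses moment matching, as in Ref. [16]. Its main difficulty is to realize the extremal analytic functions as free energies of actual probability distributions.

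Section 2 states the optimal cost, and identifies the conditions on the cumulants under which the exponential cost is unavoidable. Section 3 returns to high order path integration. The formal statements and proofs are given in the appendices.

## 2. Statistics of optimal re-weighting

By a *system* we mean a joint distribution of two real variables $(a,h)$ under $p_0$. Let

$$
Z(\lambda)=\langle e^{-\lambda h}\rangle_0,\qquad F=-\ln Z,\qquad p_\lambda=p_0e^{-\lambda h}/Z(\lambda),\qquad A(\lambda)=\langle a\rangle_\lambda ,
$$

where $\langle\cdot\rangle_\lambda$ is an average over $p_\lambda$. The derivatives of $F$ are, up to sign, the cumulants of $h$.

Fix a bounded Jordan domain $\Omega\subset\mathbb C$ that is symmetric about the real axis and contains $[0,1]$. A system belongs to the class $\mathcal A(\Omega,f)$ if $Z$ is finite and $\langle a^4\rangle_\lambda\le1$ on $\Omega\cap\mathbb R$, and if $F$ and $A$ extend holomorphically to $\Omega$ with

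$$
|F(\lambda)|\le f,\qquad |A(\lambda)|\le1\qquad(\lambda\in\Omega).\tag{2}
$$

Constant factors in these bounds can be absorbed into $f$ and the units of $a$.

Condition (2) expresses the absence of a phase transition in the sense of Lee and Yang [17]. If $|h|=O(f)$ and $Z$ has no zeros in a simply connected domain, the Borel–Carathéodory inequality gives $|F|=O(f)$ on each compact subset. Such zero-free domains are known for Ising ferromagnets in a non-zero field at every temperature [17], and for lattice systems in the regime of complete analyticity [18].

The data are $n$ independent samples of $(a,h)$ from each of $s$ distinct states $\lambda_1,\dots,\lambda_s\in[0,1]$. The setting of Eq. (1) is $s=1$, $\lambda_1=0$. We write $n_*(f,\varepsilon)$ for the least $n$ at which some estimator has error at most $\varepsilon$, with probability at least $3/4$, for every system in the class.

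Let $\phi$ map $\Omega$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$, and let $\psi=\phi^{-1}$. The points $\zeta_j=\phi(\lambda_j)$ are real. Define

$$
B(\zeta)=\prod_{j=1}^s\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad G(\lambda)=-\ln|B(\phi(\lambda))| .
$$

Thus $G$ is the sum of the Green's functions of $\Omega$ with poles at the sampled states. We consider two targets, each with an associated rate:

$$
\begin{aligned}
&\text{the average }A(z),\ \ z\in\Omega\setminus\{\lambda_1,\dots,\lambda_s\}: &&\Gamma=G(z);\\
&\text{the free energy }F(1)/f: &&\Gamma=\min_{0\le\lambda\le1}G(\lambda).
\end{aligned}\tag{3}
$$

The estimator is easiest to describe for an average when $s=1$ and $\lambda_1=0$. It is $\sum_i\tilde w_ia_i$, where $\tilde w_i$ is the Taylor polynomial of degree $m-1$ of

$$
\zeta\longmapsto\frac{e^{-\psi(\zeta)h_i}}{\sum_l e^{-\psi(\zeta)h_l}}\tag{4}
$$

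about zero, evaluated at $\zeta=\phi(z)$. These weights sum to one and do not depend on the observable, but they can be negative. The general estimator is defined in Appendix A. We show there that, with probability at least $3/4$, its error is at most

$$
Cm\,e^{-m\Gamma}+(Cf/m)^{m/2}\,n^{-1/2},\tag{5}
$$

provided that $C\le m\le f/C$ and $n\ge C^m$. The constant $C$ does not depend on $f$, $m$ or $n$.

Our main result, Theorem 1, is that no estimator does better to leading order. For fixed $\Omega$, sampled states and target,

$$
\boxed{\ \ln n_*(f,\varepsilon)=(1+o(1))\,k\ln\frac fk,\qquad k=\frac{\ln(1/\varepsilon)}{\Gamma}\ }\tag{6}
$$

as $k\to\infty$ and $f/k\to\infty$. This covers the whole range between fixed and exponentially small error.

At fixed accuracy per degree of freedom, Eq. (6) gives a cost polynomial in $f$, with degree asymptotic to $\ln(1/\varepsilon)/\Gamma$. To obtain the *total* free energy to within a constant one takes $\varepsilon$ proportional to $1/f$, and then

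$$
n_*=\exp\big[(1+o(1))(\ln f)^2/\Gamma\big].\tag{7}
$$

As an example, consider doubling a positive uniform field in an Ising ferromagnet of $f$ spins and bounded degree. The zero-free region is a half-plane, and exhausting it by discs shows that $\exp[(1+o(1))(\ln f)^2/\ln3]$ samples suffice at any temperature. The point $z$ in Eq. (3) may also be complex, so the law includes averages with oscillating weights.

Negative weights are essential. Take $h$ to be a centred Gaussian of variance $cf$, with $c$ small, and take $a=h/f$. This system lies in $\mathcal A(\Omega,f)$ and has $A(1)=-c$. If $\ln n=o(f)$, then with high probability every sample from $p_0$ has $a_i=o(1)$. No non-negative normalized weights, however truncated or smoothed, can then give the right answer.

The law also measures the value of sampling more states. Let $\Gamma_1$ be the free energy rate when only $\lambda=0$ is sampled, and $\Gamma_2$ the rate when both end points are sampled, as in Bennett's method [4]. An automorphism of the disc sends the end points to $\pm\rho$, and then $e^{-\Gamma_1}=2\rho/(1+\rho^2)$ and $e^{-\Gamma_2}=\rho^2$. Hence

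$$
\Gamma_2=2\operatorname{arcosh}e^{\Gamma_1}.
$$

When $\Gamma_1$ is small, the second simulation raises the rate to about $\sqrt{8\Gamma_1}$. If the number of states may grow, but they are chosen before sampling, then $\Theta(\ln f)$ states are necessary and sufficient to obtain the total free energy at polynomial cost (Corollary 1).

It is natural to ask how much of the analyticity assumption is needed. Suppose that we know only that the cumulants are extensive along the real path:

$$
|F^{(j)}(\lambda)|\le fM_j\qquad(j\ge1,\ 0\le\lambda\le1),\tag{8}
$$

where $M_j/j!$ is positive and log-convex. Theorem 2 gives a dichotomy for estimating $F(1)/f$ from a fixed finite set of states. If

$$
\sum_j M_j/M_{j+1}=\infty,\tag{9}
$$

the cost is polynomial in $f$ for every fixed $\varepsilon$. Otherwise it is exponential in $f$ for some fixed $\varepsilon$, whatever estimator is used. Equation (9) is the Denjoy–Carleman condition for quasi-analyticity. The cost is polynomial for $M_j=j!\,[\ln(j+e)]^j$, for instance, and exponential for $M_j=(j!)^{1.01}$.

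## 3. Application to high order path integration

### (a) The Suzuki–Chin difference Hamiltonian

Consider a ring polymer with an even number $P$ of beads and unit masses, at inverse temperature $\beta$. The re-weighted form [21] of the fourth order Suzuki–Chin factorization [19,20] samples $p_0\propto e^{-S_0}$, where

$$
S_0=\sum_{j=1}^P\Big[\frac{P|q_j-q_{j+1}|^2}{2\beta\hbar^2}+\frac\beta Pw_jV(q_j)\Big],
$$

with $w_j=4/3$ for odd $j$ and $w_j=2/3$ for even $j$. With the choice of free parameter made in Ref. [6], the difference Hamiltonian is

$$
h=\frac{\beta^3\hbar^2}{9P^3}\sum_{j\ \mathrm{odd}}|\nabla V(q_j)|^2 .\tag{10}
$$

The Suzuki–Chin distribution is $p_1$. It can also be sampled directly, using extra force evaluations [22]. Our concern is what can be extracted from samples of $p_0$.

### (b) The cost of system size

The argument of Ref. [6] was based on a harmonic potential. In that case $|\nabla V|^2\le2\omega_{\max}^2V$, so that $0\le h\le x^2S_0/6$ with $x=\beta\hbar\omega_{\max}/P$. Diagonalizing the two quadratic forms together gives

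$$
h=\frac12\sum_{i=1}^f b_i\xi_i^2,\qquad0\le b_i\le\Lambda,\tag{11}
$$

where the $\xi_i$ are independent standard Gaussians and $\Lambda=x^2/6$. Each vibrational mode contributes $P/2$ terms.

Theorem 3 shows that, for the free energy of systems of the form (11) sampled at $\lambda=0$, the law (6) holds with

$$
\Gamma=\operatorname{arcosh}(1+2/\Lambda).\tag{12}
$$

Thus the cost is sub-exponential however strongly quantum the system is. For $x=1$ one has $e^\Gamma\approx26$, which is the asymptotic gain in accuracy from each additional order $m$.

The lower bound in Theorem 3 is proved within the class (11), so it does not depend on unphysical distributions. For $P=2$, a mode with $x=\beta\hbar\omega/2$ contributes the single coefficient $b=x^2(3+x^2)/[3(9+2x^2)]$, which takes every positive value. The examples used in that proof are therefore themselves Suzuki–Chin problems.

### (c) An example: an anharmonic solid

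Place $f$ molecules, each with a fixed number of coordinates, at the vertices of a graph of maximum degree $\Delta$, and let

$$
V=\sum_vU(q_v)+\sum_{\{v,v'\}\ \mathrm{edge}}\Phi(q_v,q_{v'}).\tag{13}
$$

We assume that $U\ge0$ is $C^1$, that $|\nabla U|^2\le K(1+U)$ for some $K$, and that $e^{-\beta U/2}$ is integrable. This allows strongly anharmonic and multiple-well molecules. The coupling $\Phi$ is $C^1$ with bounded gradient, and $\beta\sup|\Phi|$ is small. Let $a=f^{-1}\sum_va_v$, where $a_v$ is a function of the ring polymer of molecule $v$ and $|a_v|\le1$.

Theorem 4 shows that $F/f$ and $A$ are holomorphic and bounded in a disc $|\lambda|<cP^2$, uniformly in $f$ and $P$. Once this disc contains $[0,1]$, the upper bounds of Section 2 apply.

Here the lowest non-trivial order is already useful. For a disc centred at zero and $m=2$, Eq. (4) gives the sample mean of $a$ minus the sample covariance of $a$ and $h$. This is the Gaussian-limit formula of Ref. [6], and a related first order correction is used in Ref. [23]. Without any Gaussian assumption, its root-mean-square error as an estimate of the Suzuki–Chin average is at most

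$$
C\Big[P^{-4}+\Big(\frac{1+f/P^4}{n}\Big)^{1/2}\Big].\tag{14}
$$

The first term has the order of the factorization itself. The second replaces the exponential penalty of Ref. [6] by one that is linear in the number of molecules.

## 4. Conclusions

We have determined, to leading order in its logarithm, the number of samples needed to re-weight a large system whose free energy is analytic in a known domain. The geometry of the domain and the choice of sampled states enter through a single rate $\Gamma$. Under log-convex bounds on the cumulants, the boundary between polynomial and exponential cost is quasi-analyticity.

The scope of these results should be kept in mind. The samples are independent, and the estimator must be supplied with a valid domain. The lower bounds are worst-case statements about estimators that see only $(a,h)$, and access to local energies may allow better ones. The constants have not been optimized, and we have not verified the analyticity assumption for a dense liquid such as water. Within this scope, the exponential cost found in Ref. [6] can be removed by changing the weights, with no change to the simulation.

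## Appendix A. The optimal number of samples

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on $f$, $m$ or $n$.

**Theorem 1.** *Fix $\Omega$, the sampled states, and one of the targets in Eq. (3). Put $k=\ln(1/\varepsilon)/\Gamma$. For every $\eta>0$ there is a $C$ such that, for the class $\mathcal A(\Omega,f)$ and whenever $C\le k\le f/C$,*

$$
(1-\eta)\,k\ln(f/k)\le\ln n_*(f,\varepsilon)\le(1+\eta)\,k\ln(f/k).
$$

### The upper bound

For a function $u$ holomorphic near the points $\zeta_j$, let $I_mu$ be $B^m$ times the sum of the principal parts of $u/B^m$ at these points. This is a classical rational interpolant [24]. It is holomorphic in the unit disc, and depends linearly on the derivatives of $u$ of order less than $m$ at the $\zeta_j$. For $t$ outside small circles about these points,

$$
I_mu(t)=\sum_j\frac1{2\pi i}\oint_{|\zeta-\zeta_j|=\rho}\frac{B(t)^m}{B(\zeta)^m}\frac{u(\zeta)}{t-\zeta}\,d\zeta .\tag{A1}
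$$

Write $\mu=\lambda-\lambda_j$, and use the samples from state $j$ to define, near $\lambda_j$,

$$
\hat A(\lambda)=\frac{\sum_ia_ie^{-\mu h_i}}{\sum_ie^{-\mu h_i}},\qquad\hat F(\lambda)=-\ln\Big(\frac1n\sum_ie^{-\mu h_i}\Big).
$$

Our estimators of $A(z)$ and $F(1)/f$ are respectively

$$
I_m(\hat A\circ\psi)(\phi(z))\qquad\text{and}\qquad\frac1f\int_0^{\phi(1)}I_m\big((\hat F\circ\psi)'\big)(t)\,dt .
$$

We first bound the error that would remain if $\hat A$ and $\hat F'$ were exact. For $u$ holomorphic in the whole disc, the residue theorem gives

$$
u(t)-I_mu(t)=\frac1{2\pi i}\oint_{|\zeta|=1-1/m}\frac{B(t)^m}{B(\zeta)^m}\frac{u(\zeta)}{\zeta-t}\,d\zeta .
$$

On this circle $|B|\ge1-C/m$, so $|B|^{-m}\le C$ for large $m$. Both $u=A\circ\psi$ and $u=(F\circ\psi)'/f$ are bounded there by $m$, the latter by Cauchy's estimate. At the required values of $t$ we have $|B(t)|\le e^{-\Gamma}$. This gives the first term of Eq. (5).

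For the sampling error, let $W=\exp[-\mu h+F(\lambda_j+\mu)-F(\lambda_j)]$. For small complex $\mu$, the identity theorem gives $\langle W\rangle_{\lambda_j}=1$ and $\langle aW\rangle_{\lambda_j}=A(\lambda)$. Moreover,

$$
\ln\langle|W|^4\rangle_{\lambda_j}=4\operatorname{Re}F(\lambda_j+\mu)-F(\lambda_j+4\operatorname{Re}\mu)-3F(\lambda_j)\le Cf|\mu|^2,
$$

because the linear terms cancel and $|F''|\le Cf$ near $\lambda_j$. Let $X$ and $X'$ be the sample means of $W-1$ and $(a-A(\lambda))W$. They are holomorphic in $\lambda$ and have mean zero. By the Cauchy–Schwarz inequality their second absolute moments are at most $Ce^{Cf|\mu|^2}/n$.

Take $\rho=\sqrt{m/f}$, which is small. Apply Cauchy's formula on the circles $|\zeta-\zeta_j|=3\rho$, followed by Markov's inequality. With probability at least $3/4$, both $|X|$ and $|X'|$ are then at most $\delta=C^mn^{-1/2}$ throughout the $s$ discs of radius $2\rho$. Suppose that $\delta\le1/2$. Since

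$$
\hat A-A=\frac{X'}{1+X},\qquad\hat F-F+F(\lambda_j)=-\ln(1+X),
$$

the errors in $A\circ\psi$ and $(F\circ\psi)'/f$ are holomorphic and at most $2\delta$ on the closed discs of radius $\rho$. For the derivative we have used Cauchy's estimate and $\rho f\ge1$.

On the circles in Eq. (A1) we have $|B|\ge c\rho$. The error in $I_mu(t)$ is therefore at most $2s\delta(c\rho)^{-m}$ when $t$ is at least $2\rho$ from every $\zeta_j$. The maximum principle extends this bound to the remaining $t$. This proves Eq. (5).

Finally, choose $m=\lceil(1+\eta/2)k\rceil$ and $n=\lceil4\varepsilon^{-2}(Cf/m)^m\rceil$. For large $k$ each term of Eq. (5) is at most $\varepsilon/2$, and $\ln n\le m\ln(f/k)+Ck$. The upper bound follows.

### The lower bound

We use the standard two-point argument. Suppose that the targets of two systems differ by more than $2\varepsilon$. An estimator that succeeds for both forces the two laws of the data to be at total variation distance at least $1/2$. Suppose also that at each sampled state the densities $q_0,q_1$ of a single observation satisfy $\int(q_1-q_0)^2/q_0\le\chi^2$. Relative entropy is additive and is bounded by this integral, so Pinsker's inequality gives

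$$
n\ge1/(2s\chi^2).\tag{A2}
$$

Choose $r>0$ such that $|\operatorname{Im}r\lambda|<\pi/4$ on $\overline\Omega$. The function $y(\lambda)=\tanh r\lambda$ maps this strip conformally onto the unit disc. Put

$$
K=y(\overline\Omega)\cup[-1,1],\qquad y_j=y(\lambda_j),
$$

and let $K_\delta$ be the open $\delta$-neighbourhood of $K$. The next lemma turns a polynomial into a pair of systems.

**Lemma 1.** *For $0<\delta\le1$ there is a $C$, depending only on $\Omega$, $r$ and $\delta$, with the following property. Let $S$ be a real polynomial of degree $D$, where $4\le m\le D\le f/C$. Suppose that $S(0)=0$, that $|S|\le1/2$ on $K_\delta$, and that $S'$ vanishes to order at least $m$ at every $y_j$. Then $\mathcal A(\Omega,f)$ contains two systems, both with $a=h/f$, such that*

$$
\frac{Z_1(\lambda)}{Z_0(\lambda)}=[1+S(y(\lambda))]^N,\qquad N\ge\frac f{CD},\qquad\chi^2\le\Big(\frac{Cm}f\Big)^{m-2}.
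$$

*Proof.* Every root $w$ of $1+S$ lies outside $K_\delta$. Hence $|w|\ge\delta$, and for $y\in[-1,1]$,

$$
|1-y/w|\ge\frac{|w-y|}{1+|w-y|}\ge\frac\delta2 .
$$

So $1+S$ is a product of real linear or quadratic factors $\pi(y)=1+c_1y+c_2y^2$, each with $|c_2|\le\delta^{-2}$ and $\pi\ge\delta^2/4$ on $[-1,1]$. There are between $D/2$ and $D$ factors.

To each factor associate a cluster of $L=\lceil2+4\delta^{-4}\rceil$ spins $\sigma_i=\pm1$, with mean $\bar\sigma$ and probability distribution

$$
2^{-L}\Big[1+\frac{c_1}L\sum_i\sigma_i+\frac{c_2}{L(L-1)}\sum_{i\ne l}\sigma_i\sigma_l\Big].
$$

The bracket differs from $\pi(\bar\sigma)$ by at most $|c_2|/(L-1)<\delta^2/4$, so it is positive. If the cluster contributes $-r\sum_i\sigma_i$ to $h$, its partition function is exactly $\cosh^L(r\lambda)\,\pi(y(\lambda))$.

Let $N=\lfloor\theta f/D\rfloor$, for a small constant $\theta$. System 1 contains $N$ independent copies of each cluster. The total number $J$ of clusters satisfies $\theta f/4\le J\le\theta f$. System 0 contains $J$ clusters with $\pi=1$. In both systems, add to $h$ an independent centred Gaussian of variance $v=4r^2L^2J$. Then

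$$
Z_0=e^{v\lambda^2/2}\cosh^{LJ}(r\lambda),\qquad Z_1=Z_0\,[1+S(y(\lambda))]^N .
$$

On $K$ we have $|S'|\le1/(2\delta)$. Thus $|F|$ and $|F'|$ are at most $C\theta f$ on $\Omega$ for both systems, and $A=F'/f$. On $\Omega\cap\mathbb R$ we also have $\langle h^4\rangle_\lambda^{1/4}\le C(\theta f+\sqrt{\theta f})$. A sufficiently small $\theta$ therefore places both systems in $\mathcal A(\Omega,f)$.

Now work under $p_{\lambda_j}$. The clusters and the Gaussian remain independent. The two means of $h$ agree, because $S'(y_j)=0$. After subtracting this mean, $h$ in system $i$ is a centred Gaussian of variance $v$ plus an independent centred variable $Y_i$. The latter is a sum of $J$ independent terms, each with range at most $2rL$. Writing $M_i(\mu)=\langle e^{-\mu Y_i}\rangle$ and using Hoeffding's lemma,

$$
\langle Y_i^2\rangle\le v/4,\qquad|M_i(\mu)|\le e^{v|\mu|^2/8}\qquad(\mu\in\mathbb C).
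$$

Let $\rho_0$ be the distance from $[0,1]$ to $\partial\Omega$. For $|\mu|<\rho_0$ we have $M_1/M_0=e^E$, where

$$
E(\mu)=N\ln[1+S(y(\lambda_j+\mu))]-N\ln[1+S(y_j)].
$$

This function is bounded by $2N$ and vanishes to order at least $m$ at zero. Schwarz's lemma gives $|E|\le2N(|\mu|/\rho_0)^m$. Since $|M_1-M_0|\le|E|\max_i|M_i|$, we obtain

$$
|M_1(\mu)-M_0(\mu)|\le2N(|\mu|/\rho_0)^me^{v|\mu|^2/8}.\tag{A3}
$$

For $|\mu|\ge\rho_0$ the same inequality follows directly from the bound on $|M_i|$.

Let $\gamma$ be the centred Gaussian density of variance $v$. Then $q_i(x)/\gamma(x)=\langle\exp(Y_ix/v-Y_i^2/2v)\rangle$, and Jensen's inequality gives $q_0\ge e^{-1/8}\gamma$. Gaussian integration, as in Ref. [16], gives

$$
\int\frac{(q_1-q_0)^2}\gamma=\sum_{l\ge0}\frac{(\langle Y_1^l\rangle-\langle Y_0^l\rangle)^2}{l!\,v^l}=\frac v\pi\int_{\mathbb C}|M_1-M_0|^2e^{-v|\mu|^2}d^2\mu .
$$

By Eq. (A3) this is at most $N^2m!\,(C/v)^m$. Since $N\le f/m$, $v\ge cf$ and $m\ge4$, the bound on $\chi^2$ follows. ∎

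It remains to choose $S$. By Carathéodory's theorem, $\phi$ extends to a homeomorphism of $\overline\Omega$ onto the closed disc, and by symmetry $\overline\Omega\cap\mathbb R$ is an interval. Thus $K$ is a closed Jordan region with two segments attached, each at one point, and its complement is connected.

Define $g(y(\lambda))=B(\phi(\lambda))$ on the Jordan region, and extend $g$ by constants along the two segments. Then $|g|\le1$. The function $g(y)/\prod_j(y-y_j)$ is continuous on $K$ and holomorphic in its interior. Mergelyan's theorem [25] states that such a function, on a compact set with connected complement, is a uniform limit of polynomials. By symmetry these may be taken to be real.

Let $y_*=y(z)$ for the first target. For the second, let $y_*$ be the image of a minimizer of $G$ on $[0,1]$. In both cases $|g(y_*)|=e^{-\Gamma}$. Approximating a multiple of $g$ slightly smaller than $g$, we obtain a real polynomial $Q$ with

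$$
Q(y_j)=0\ \ \text{for all }j,\qquad|Q|<1\ \text{on }K,\qquad|Q(y_*)|>e^{-(1+\eta)\Gamma}.
$$

Fix $\delta\le1$ such that $|Q|\le1$ on $K_{2\delta}$. By compactness, every point of $K_\delta$ is joined to $0$ by a path of uniformly bounded length in the connected open set $K_{2\delta}$. For even $m$, set

$$
S(y)=c\int_0^yQ(t)^m\,dt .
$$

For a small $c$ independent of $m$, and for $f/m$ large, this satisfies the hypotheses of Lemma 1 with $D\le Cm$.

The targets of the two resulting systems differ by

$$
\frac Nf\left|\frac{y'(z)S'(y(z))}{1+S(y(z))}\right|\qquad\text{or}\qquad\frac Nf\ln[1+S(y(1))],
$$

respectively. Both are at least $(c/m)e^{-(1+\eta)m\Gamma}$. In the second case we use that $Q^m\ge0$ on the real axis, and that $|Q|>e^{-(1+\eta)\Gamma}$ on a fixed subinterval of $[0,y(1)]$.

We may assume that $\eta<1/3$. Take $m$ to be the largest even integer not exceeding $(1-2\eta)k$. For large $k$ the difference of the targets exceeds $2\varepsilon$, and Eq. (A2) gives

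$$
\ln n_*\ge(m-2)\ln\frac f{Cm}-\ln2s\ge(1-3\eta)\,k\ln\frac fk
$$

once $k$ and $f/k$ are large. Replacing $\eta$ by $\eta/3$ completes the proof of Theorem 1. ∎

### The number of states

**Corollary 1.** *Consider estimating $F(1)$ to within $1$ in $\mathcal A(\Omega,f)$. There are constants $c,C$, depending only on $\Omega$, such that the following holds for large $f$. Any $s\le c\ln f$ states in $[0,1]$, fixed before sampling, require $\ln n\ge c(\ln f)^2/s$. There is a choice of $\lceil C\ln f\rceil$ states for which $n\le Cf$ suffices.*

*Proof.* Take $Q=\prod_j[(y-y_j)/3]$ and $S=\frac14\int_0^yQ^m$, with $m$ even. Since $K_1\subset\{|y|<2\}$, Lemma 1 applies with $\delta=1$ and $D=sm+1$. Its constant does not depend on the states.

By the extremal property of the Legendre polynomials, a monic polynomial of degree $s$ has $L^2$ norm at least $c^s$ on $[0,y(1)]$. Hölder's inequality then gives $S(y(1))\ge e^{-C_1sm}$ for some $C_1$. Let $m$ be the largest even integer with $C_1sm\le\frac12\ln f$. If $s\le c\ln f$, then $m\ge\max(4,c\ln f/s)$. The two values of $F(1)$ differ by at least $c\sqrt f/\ln f>2$, and Eq. (A2) gives the first claim.

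For the second, apply the $s$-point Gauss–Legendre rule to $F(1)=\int_0^1\langle h\rangle_\lambda\,d\lambda$, using sample means at the nodes. The integrand is holomorphic and bounded by $Cf$ in a fixed neighbourhood of $[0,1]$, so the quadrature error is at most $Cfe^{-cs}$. The weights are positive and sum to one, and $\sigma^2(h)=-F''\le Cf$. The sampling variance is therefore at most $Cf/n$. ∎

## Appendix B. The boundary between polynomial and exponential cost

**Theorem 2.** *Let $(M_j/j!)_{j\ge1}$ be positive and log-convex, and fix finitely many sampled states in $[0,1]$. Consider estimating $F(1)/f$, for $f\ge1$, over all systems for which $Z$ is finite near $[0,1]$ and Eq. (8) holds.*

*(i) If $\sum_jM_j/M_{j+1}=\infty$, then for every $\varepsilon>0$ there are $C$ and $d$ such that $n_*(f,\varepsilon)\le Cf^d$.*

*(ii) Otherwise there are $\varepsilon,c>0$ such that $n_*(f,\varepsilon)\ge e^{cf}$ for all large $f$.*

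*Proof of (i).* The Denjoy–Carleman theorem [26] states that, under Eq. (9), a smooth function on an interval with $|u^{(j)}|\le CM_j$ is constant if all its derivatives vanish at one point.

Consider the functions on $[0,1]$ with $u(0)=0$ and $|u^{(j)}|\le2M_j$ for all $j\ge1$. There is an integer $d\ge2$ such that, for all of them,

$$
\max_{1\le j\le d}|u^{(j)}(\lambda_1)|\le2/d\quad\Longrightarrow\quad|u(1)|\le\varepsilon .\tag{B1}
$$

If not, the Arzelà–Ascoli theorem would give a limit whose derivatives all vanish at $\lambda_1$, but with $|u(1)|\ge\varepsilon$.

Under $p_{\lambda_1}$, the variable $(h-\langle h\rangle)/\sqrt f$ has $j$th cumulant at most $M_j$ in modulus. Its first $2d$ moments are therefore bounded. With probability at least $3/4$, its first $d$ sample cumulants are within $Cn^{-1/2}$ of their true values. The sample cumulants of $h$ thus give $F^{(j)}(\lambda_1)/f$ to within $Cf^{d/2-1}n^{-1/2}$ for all $j\le d$. This is at most $1/d$ when $n\ge Cf^{d-2}$.

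Now consider all smooth functions $F$ that vanish at zero, satisfy Eq. (8), and agree with these estimates to within $1/d$. Report the midpoint of the range of their values of $F(1)/f$. By Eq. (B1), its error is at most $\varepsilon$.

*Proof of (ii).* Choose a closed interval in $(0,1)$ at distance at least $\ell>0$ from $0$, $1$ and every sampled state. For any $\kappa>0$ there is a smooth non-constant increasing function $b$ on $\mathbb R$, with $b'$ supported in this interval, such that

$$
|b^{(j)}|\le\kappa j^{-3}e^{-j}M_j\qquad(j\ge1).\tag{B2}
$$

To construct it, take a decreasing summable sequence $d_j>0$. The infinite convolution of uniform densities on intervals of lengths $d_j$ is smooth and is supported on an interval of length $\sum_jd_j$. Its $(j-1)$th derivative is at most $2^{j-1}/(d_1\cdots d_j)$ in modulus [26, §1.3]. Set $d_j=20M_{j-1}/M_j$ for $j\ge J$, and $d_j=d_J$ for $j<J$. Then $\sum_jd_j\to0$ as $J\to\infty$, and a small multiple of a translate of the convolution serves as $b'$.

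Let $\tilde f=\theta f$ for a small constant $\theta$. Let $x$ have density proportional to $\exp[\tilde f(b(x)-x^2/2)]$, and put $h=-\tilde fx$. Completing the square gives

$$
-F(\lambda)=\tilde f\,\big[\lambda^2/2+u(1,\lambda)-u(1,0)\big],\qquad u(t,\lambda)=\frac1{\tilde f}\ln\Big\langle e^{\tilde fb(\lambda+\xi\sqrt{t/\tilde f})}\Big\rangle,
$$

where $\xi$ is a standard Gaussian. We must verify Eq. (8) uniformly in $f$. We use a majorant argument in the spirit of Ref. [27].

The function $u$ satisfies $\partial_tu=\frac12(\partial_\lambda u)^2+\partial_\lambda^2u/(2\tilde f)$, with $u(0,\cdot)=b$. For each fixed $\tilde f$ all its derivatives are bounded. Put $\gamma_j(t)=\sup_\lambda|\partial_\lambda^ju|/M_j$, which is continuous in $t$. Differentiate the equation $j$ times and apply the maximum principle, treating $\partial_\lambda u\,\partial_\lambda^{j+1}u$ as a drift term. This gives $\gamma_1(t)\le\gamma_1(0)$ and, for $j\ge2$,

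$$
\gamma_j(t)\le\gamma_j(0)+\frac{M_2}4\int_0^t\sum_{\substack{p+q=j+2\\p,q\ge2}}pq\,\gamma_p\gamma_q\,dt' .\tag{B3}
$$

Here we have used $(M_p/p!)(M_q/q!)\le(M_2/2)(M_j/j!)$, which follows from log-convexity.

Fix any upper limit on $j$. Suppose that $\gamma_j\le2\kappa j^{-3}e^{-j(1-t)}$ for all $j\ge2$ up to this limit, on some initial interval of times in $[0,1]$. Since $\sum_{p+q=j+2}(pq)^{-2}\le Cj^{-2}$, Eqs. (B2) and (B3) improve the constant $2\kappa$ to $\kappa+CM_2\kappa^2$. For small $\kappa$, continuity extends the supposed bound to $t=1$. Thus $|\partial_\lambda^ju(1,\lambda)|\le M_j$ for every $j\ge1$. For small $\theta$, Eq. (8) holds for this system, and also for the system with $b=0$.

Take $\kappa$ small enough that the oscillation of $b$ is at most $\ell^2/4$. Let $\lambda$ be $0$, $1$ or a sampled state. Under $p_\lambda$, the density of $x$ is proportional to a Gaussian of mean $\lambda$ and variance $1/\tilde f$, multiplied by $e^{\tilde f(b(x)-b(\lambda))}$. This factor equals one for $|x-\lambda|<\ell$, and is everywhere at most $e^{\tilde f\ell^2/4}$.

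It follows that the law of $x$ is within $Ce^{-\tilde f\ell^2/4}$ in total variation of its law for $b=0$, and that $u(1,\lambda)=b(\lambda)+o(1)$. The two values of $F(1)/f$ therefore differ by $\theta[b(1)-b(0)]+o(1)$, while the two laws of the data are within $Csne^{-\tilde f\ell^2/4}$ of each other. The two-point argument proves (ii). ∎

## Appendix C. Harmonic systems

**Theorem 3.** *Fix $\Lambda>0$. For estimating $F(1)/f$ from samples of $h$ at $\lambda=0$, over the class (11), the conclusion of Theorem 1 holds with $\Gamma=\operatorname{arcosh}(1+2/\Lambda)$.*

*Proof.* The free energy $F=\frac12\sum_i\ln(1+\lambda b_i)$ is holomorphic off $(-\infty,-1/\Lambda]$. This slit plane is mapped onto the disc by

$$
\phi(\lambda)=\frac{\sqrt{1+\Lambda\lambda}-1}{\sqrt{1+\Lambda\lambda}+1},
$$

and $\phi(1)=e^{-\Gamma}$. For $\phi(1)<R<1$ we have $|F|\le C_Rf$ on the domain $\{|\phi|<R\}$, whose rate is $\Gamma+\ln R$. The upper bound follows from Theorem 1 by taking $R$ close to one.

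For the lower bound fix a small $\delta>0$, and let $T_m$ be the Chebyshev polynomial. Map the $m$ roots of $T_m$, and those of $T_m-\frac12$, affinely from $[-1,1]$ to $[\delta,\Lambda]$. Systems 0 and 1 use these two sets as coefficients $b_i$, each repeated $N=\lfloor f/(16m)\rfloor$ times. All remaining coefficients equal $\Lambda$.

The two polynomials differ only in their constant term, so the power sums of the $b_i$ agree up to degree $m-1$. With $X=(2+\Lambda+\delta)/(\Lambda-\delta)$, the free energies satisfy

$$
|F_1(1)-F_0(1)|=\frac N2\left|\ln\Big(1-\frac1{2T_m(-X)}\Big)\right|\ge\frac N6e^{-m\operatorname{arcosh}X}.
$$

As $\delta\to0$, $\operatorname{arcosh}X\to\Gamma$. It therefore suffices to prove $\chi^2\le(Cm/f)^{m-2}$ for $4\le m\le f/C$, and to finish as in Theorem 1.

Put $\alpha=f/2$ and write $h=Y|\xi|^2/2$. The factor $|\xi|^2/2$ has a gamma distribution of shape $\alpha$. The factor $Y=\sum_ib_i\xi_i^2/|\xi|^2$ is independent of it and lies in $[\delta,\Lambda]$. It has variance $O(1/f)$, and its mean is the common average $\bar b$ of the coefficients.

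Define $b_*=1/\langle Y^{-1}\rangle$ in system 0. Taylor expansion gives $b_*=\bar b+O(1/f)$ and $\langle\ln(Y/b_*)\rangle=O(1/f)$. Let $\gamma$ be the gamma density with shape $\alpha$ and scale $b_*$. By Jensen's inequality,

$$
\frac{q_0(x)}{\gamma(x)}=\big\langle(b_*/Y)^\alpha e^{-x(1/Y-1/b_*)}\big\rangle\ge e^{-\alpha\langle\ln(Y/b_*)\rangle}\ge c .
$$

For large $f$ we have $7\Lambda/8\le b_*\le\Lambda$. In particular $\Lambda<2b_*$, so both ratios $q_i/\gamma$ lie in $L^2(\gamma)$.

In either system, the numbers $t_i=1-b_i/b_*$ satisfy

$$
|t_i|<1,\qquad\Big|\sum_it_i\Big|\le C,\qquad\sum_it_i^2\le\frac f{16}+\frac f{49}\le\frac f8 .
$$

Substituting $u=\lambda b_*/(1+\lambda b_*)$ in the generating function of the Laguerre polynomials gives

$$
H(u):=\sum_{l\ge0}\big\langle L_l^{(\alpha-1)}(h/b_*)\big\rangle u^l=(1+\lambda b_*)^\alpha Z(\lambda)=\prod_i(1-t_iu)^{-1/2}.
$$

Expand $\ln H$ in power sums, and use $\sum_{l\ge2}|u|^l/l\le-\ln(1-|u|^2)$. For $|u|<1$ we obtain

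$$
|H(u)|\le C(1-|u|^2)^{-f/16},\qquad|\ln H_1-\ln H_0|\le\frac{2N|u|^m}{1-|u|^2}.
$$

The $l$th Laguerre polynomial has squared norm $\alpha(\alpha+1)\cdots(\alpha+l-1)/l!$ under $\gamma$. Parseval's identity and the beta integral therefore give, for $f\ge32$,

$$
\begin{aligned}
\int\frac{(q_1-q_0)^2}\gamma&=\frac{\alpha-1}\pi\int_{|u|<1}|H_1-H_0|^2(1-|u|^2)^{\alpha-2}\,d^2u\\
&\le CN^2f\int_0^1t^m(1-t)^{f/4}\,dt\le CN^2m!\,(4/f)^m .
\end{aligned}
$$

Together with $q_0\ge c\gamma$ and $N\le f/m$, this is the required bound. ∎

## Appendix D. Weakly coupled anharmonic molecules

**Theorem 4.** *There is a $c_0>0$, depending only on $\Delta$, with the following property. Make the assumptions of Section 3(c), with $\beta\sup|\Phi|\le c_0$. Then there are $c,C>0$, independent of $f$ and $P$, such that $F$ and $A$ are holomorphic for $|\lambda|<cP^2$, with $|F|\le Cf$ and $|A|\le C$. If $cP^2\ge2$, the error bound (14) holds.*

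*Proof.* Let $\nu$ be the distribution $p_0$ with $\Phi$ set to zero. Under $\nu$ the ring polymers are independent. Put $u_v=(\beta/P)\sum_jw_jU(q_{v,j})$.

We first show that $\langle e^{u_v/2}\rangle_\nu\le C$, uniformly in $P$. A free ring polymer consists of one bead $q$, distributed according to Lebesgue measure, and a Brownian bridge observed at the other beads. In this representation $\langle e^{u_v/2}\rangle_\nu$ is the ratio of the integrals of $e^{-u_v/2}$ and $e^{-u_v}$. Since $\sum_jw_j=P$, Jensen's inequality bounds the numerator by $\int e^{-\beta U/2}$. The denominator is bounded below by restricting $q$ and the whole bridge to unit balls.

Split Eq. (10) as $h=\sum_vh_v$, where $h_v$ contains the force on molecule $v$. The assumptions on $U$ and $\Phi$ give $0\le h_v\le CP^{-2}(1+u_v)$. Define

$$
Y_v=-\frac\beta{2P}\sum_j\sum_{v'\sim v}w_j\Phi(q_{v,j},q_{v',j})-\lambda h_v+ta_v,\qquad\Xi(\lambda,t)=\Big\langle\prod_ve^{Y_v}\Big\rangle_\nu ,
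$$

with each edge term evaluated in its orientation in Eq. (13). Fix a small $\theta$, and suppose that $|t|\le\theta$ and $\beta\Delta\sup|\Phi|\le\theta$. For $|\lambda|<cP^2$ with $c$ small, the exponential moment bound gives $|e^{Y_v}-1|\le D_v$, where $D_v$ depends only on $u_v$ and $\langle D_v\rangle_\nu\le4\theta$.

Expand $\prod_v[1+(e^{Y_v}-1)]$, and call two vertices adjacent if their graph distance is at most two. Each term factorizes over its connected components. Thus $\Xi$ is the partition function of a polymer system, in which a connected set $\gamma$ has activity $z(\gamma)$ with $|z(\gamma)|\le(4\theta)^{|\gamma|}$. At most $(e\Delta^2)^l$ connected sets of size $l$ contain a given vertex. For $\theta$ small in terms of $\Delta$, it follows that

$$
\sum_{\gamma'\ \text{incompatible with}\ \gamma}|z(\gamma')|\,e^{|\gamma'|}\le|\gamma|\qquad\text{for every }\gamma .
$$

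Under this condition the Kotecký–Preiss theorem [28] states that $\Xi\ne0$, that $\ln\Xi$ is the sum of its cluster expansion, and that the clusters incompatible with $\gamma$ contribute at most $|\gamma|$ in absolute value. Summing over single vertices gives $|\ln\Xi|\le f$. Now

$$
F(\lambda)=\ln\Xi(0,0)-\ln\Xi(\lambda,0),\qquad A(\lambda)=f^{-1}\partial_t\ln\Xi(\lambda,0),
$$

so $|F|\le2f$ and, by Cauchy's estimate, $|A|\le1/\theta$.

If $cP^2\ge2$, Cauchy's estimate also gives

$$
|A(1)-A(0)-A'(0)|\le CP^{-4},\qquad\sigma^2(h)=-F''(0)\le CfP^{-4}.
$$

Here $A'(0)$ is minus the covariance of $a$ and $h$. Since $|a|\le1$, the sample mean and sample covariance have root-mean-square errors at most $n^{-1/2}$ and $2\sigma(h)n^{-1/2}$. This proves Eq. (14). ∎
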